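# A Single-Induction Proof of the Risk Bound for Catenary Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A catenary support vector machine (catSVM) decides at each stage of a pipeline whether more information is worth its cost. Kan and Shelton bounded its expected cost by its training loss and a weighted sum of the Gaussian complexities of the stages. In this paper, we give a short, self-contained proof of that bound. It consists of an inequality about one example and one induction on the sample size. It needs no ghost sample, Rademacher average, or Gaussian comparison theorem, and no separate concentration theorem. The proof gives the best possible constant in the complexity term. We also derive the kernel version of the bound, with a confidence term that has no extra dependence on the number of stages.

## 1 Introduction

Information often arrives in stages, and each stage has a price. A factory can discard a part or send it to the next machine. A detector can dismiss an image patch or inspect it at a finer resolution. When such stopping rules are learned from data, we want to know how well their training cost predicts their future cost.

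Kan and Shelton [1] introduced catSVM to learn all the rules of a pipeline jointly, and their main theorem answers this question. The stages interact, since an example reaches a rule only if every earlier rule lets it pass. Nevertheless, the bound has one complexity term per stage, weighted only by the incremental costs of that stage and the later ones.

The usual proof of such a bound moves from the generalization gap to its mean, then to a double sample, then to a Rademacher average, and finally to a Gaussian average. This paper compares the first and last quantities directly. We show that, inside a supremum, the centered loss of one example can be exchanged for a Gaussian multiple of its scores. Repeating the exchange once per example bounds the exponential moment of the gap, and the theorem follows from Markov's inequality.

## 2 Related Work

The proof of the bound is omitted in [1], which refers to the analogous result for chained boosting [2]. The general framework is that of Koltchinskii and Panchenko [3] and Bartlett and Mendelson [4]; the latter treat losses of several scores through Slepian's lemma. Bounds for other staged classifiers appear in [5,6].

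The closest work is Maurer's vector contraction inequality [7, Theorem 3], which avoids Slepian's lemma by extending an argument of Meir and Zhang [8]. The simplest proof of the catSVM bound that we can assemble from the literature has three parts:

1. McDiarmid's inequality [9], proved by Hoeffding's lemma [10] and an induction over the sample;
2. symmetrization, proved by introducing a ghost sample and random signs;
3. Maurer's inequality, proved by a one-coordinate lemma and a second induction over the sample.

This route gives the same constants as our Theorem 1. Our proof is simpler in two respects. First, our one-example lemma applies to a centered loss with any distribution, where Maurer's applies to a random sign. The extra generality costs one identity and removes the second part. Second, the two inductions become one, so the mean of the gap is never estimated.

Several ideas are borrowed. The second half of the proof of Lemma 1 is a form of Maurer's two-point calculation [7, Lemma 7]. Carrying arbitrary offsets through an induction comes from [7,8], and we apply Hoeffding's lemma as in [9]. In online learning, Rakhlin, Shamir, and Sridharan [11] symmetrize one step at a time, using potentials that mix observed losses with random future terms (see also [12]). Rakhlin and Sridharan [13] convert regret inequalities into tail bounds. Our contribution is the direct exchange in Lemma 1 and the single induction built on it.

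## 3 Sequential Stopping Problem

We use the setting of [1]. An example is a pair $z=(x,c)$. The features visible at stage $j\in\{1,\dots,S\}$ are $x_j$, and the cost vector $c=(c_1,\dots,c_{S+1})$ belongs to a bounded set $\mathcal C$. A pipeline is a sequence of real-valued functions $f=(f_1,\dots,f_S)$ in $F=F_1\times\dots\times F_S$. Its loss $L(f,z)$ is $c_j$ if $j$ is the first stage with $f_j(x_j)<0$, and $c_{S+1}$ if there is no such stage.

The training examples $Z_i=(X_i,C_i)$, $i=1,\dots,N$, are independent copies of a random example $Z$. We write $X_{ij}$ for the features of $X_i$ at stage $j$, and $\hat{\mathbf E}_N$ for the training average. As is customary, suprema are assumed measurable.

## 4 The catSVM Loss Bound

Let $m_j=\min(c_j,\dots,c_{S+1})$. The incremental costs of continuing and stopping at stage $j$ are the nonnegative numbers $\alpha_j=m_{j+1}-m_j$ and $\beta_j=c_j-m_j$. Put

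$$\gamma_j=\sup_{c\in\mathcal C}(\alpha_j+\beta_j),\qquad \Gamma_j=\sum_{\ell=j}^S\gamma_\ell .$$

The ramp $\phi(t)=\max(1,t)-\max(0,t)$ is nonnegative, 1-Lipschitz, and equal to 1 for $t\le0$. The catSVM surrogate loss is

$$\hat L(f,z)=m_1+\sum_{j=1}^S\Big(\alpha_j\phi(M_j^\alpha)+\beta_j\phi(M_j^\beta)\Big), \tag{1}$$

where

$$\begin{aligned}
M_j^\alpha&=\max\big(-f_1(x_1),\dots,-f_{j-1}(x_{j-1}),-f_j(x_j)\big),\\
M_j^\beta&=\max\big(-f_1(x_1),\dots,-f_{j-1}(x_{j-1}),f_j(x_j)\big).
\end{aligned}$$

We need two properties of $\hat L$. The first is $L\le\hat L$. Indeed, the ramps of the decisions actually taken equal 1. So stopping at stage $j$ gives $\hat L\ge m_1+\sum_{k<j}\alpha_k+\beta_j=c_j$, and passing every stage gives $\hat L\ge m_1+\sum_{k\le S}\alpha_k=c_{S+1}$.

For the second, let $h_j(f,z)$ be the $j$-th summand in (1), with $m_1$ added to $h_1$. Let

$$v_j(f,z)=\gamma_j\big(f_1(x_1),\dots,f_j(x_j),0,\dots,0\big)\in\mathbb R^S .$$

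A maximum changes by no more than the largest change in its arguments. Hence, in the Euclidean norm,

$$\hat L=\sum_{j}h_j,\qquad |h_j(f,z)-h_j(f',z)|\le\|v_j(f,z)-v_j(f',z)\| . \tag{2}$$

## 5 Performance Bounds

### 5.1 The Risk Bound

The size of each stage class is measured as follows.

**Definition 1.** *Let $\xi_1,\dots,\xi_N$ be independent $N(0,1)$ variables, independent of the sample. The Gaussian complexity of $F_j$ is*

$$G_N(F_j)=\mathbf E\sup_{f_j\in F_j}\Big|\frac2N\sum_{i=1}^N\xi_if_j(X_{ij})\Big| .$$

**Theorem 1.** *Let $D=\sup\hat L-\inf\hat L$, with both extremes taken over $f\in F$ and all examples. For every $N\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, all $f\in F$ satisfy*

$$\mathbf E[L]\le\hat{\mathbf E}_N[\hat L]+\sqrt{\frac\pi2}\sum_{j=1}^S\Gamma_j\,G_N(F_j)+D\sqrt{\frac{\ln(1/\delta)}{2N}} .$$

Theorem 1 of [1] has an unspecified constant $\kappa$ in place of $\sqrt{\pi/2}$. Its last term is $\Lambda\sqrt{8\ln(2/\delta)/N}$, where $\Lambda=\max\hat L$. For nonnegative costs, $D\le\Lambda$. If negative costs are allowed, $\Lambda$ should be read as $\sup|\hat L|$, since that theorem would otherwise fail when every cost is $-1$; then $D\le2\Lambda$. In both cases the statement above implies the original.

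### 5.2 Exchanging One Example

The proof rests on the following lemma, in which $F$ may be any nonempty set and $Z$ any random variable.

**Lemma 1.** *Let $h(f,z)\in\mathbb R$ and $v(f,z)\in\mathbb R^d$ satisfy $|h(f,z)-h(f',z)|\le\|v(f,z)-v(f',z)\|$, with $\sup_f|h(f,Z)|$ and $\sup_f\|v(f,Z)\|$ integrable. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, independent of $Z$. Then for every bounded $a:F\to\mathbb R$,*

$$\mathbf E\sup_f\big\{a(f)+\mathbf Eh(f,Z)-h(f,Z)\big\}\le\mathbf E\sup_f\big\{a(f)+\sqrt{2\pi}\,g\cdot v(f,Z)\big\} .$$

*Proof.* Write the expression in the left-hand braces as

$$\mathbf E\big[\tfrac12a(f)+h(f,Z)\big]+\big[\tfrac12a(f)-h(f,Z)\big].$$

Bounding each square bracket by its own supremum shows that the left side is at most

$$\mathbf E\sup_{f,f'}\Big\{\frac{a(f)+a(f')}2+h(f,Z)-h(f',Z)\Big\}. \tag{3}$$

Now fix $z,f,f'$. Let $Y_f=a(f)+\sqrt{2\pi}\,g\cdot v(f,z)$ and $w=v(f,z)-v(f',z)$. The mean absolute value of a Gaussian of given variance is smallest when it is centered, so $\mathbf E|Y_f-Y_{f'}|\ge\sqrt{2\pi}\,\mathbf E|g\cdot w|=2\|w\|$. Therefore

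$$\frac{a(f)+a(f')}2+h(f,z)-h(f',z)\le\mathbf E\,\frac{Y_f+Y_{f'}+|Y_f-Y_{f'}|}2=\mathbf E\max(Y_f,Y_{f'})\le\mathbf E\sup_{u\in F}Y_u .$$

Substituting this into (3) proves the lemma. ∎

### 5.3 Proof of Theorem 1

We may assume that $G_N(F_k)<\infty$ whenever $\Gamma_k>0$. Averaging out $\xi_2,\dots,\xi_N$ in Definition 1 then shows, by Jensen's inequality, that every $\sup_f\|v_j(f,Z)\|$ is integrable.

Fix $\lambda>0$ and write $\langle Y\rangle=\lambda^{-1}\ln\mathbf Ee^{\lambda Y}$. If $Y$ lies in an interval of length $D$, then

$$\langle Y\rangle\le\mathbf EY+\eta,\qquad\text{where }\eta=\lambda D^2/8 . \tag{4}$$

This is Hoeffding's lemma [10]. It follows from Taylor's theorem, because the second derivative of $\lambda\mapsto\ln\mathbf Ee^{\lambda Y}$ is the variance of a distribution on that interval, and so is at most $D^2/4$.

Let $\Delta_j(f,z)=\mathbf Eh_j(f,Z)-h_j(f,z)$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^S$, independent of the sample. For bounded functions $a=(a_1,\dots,a_S)$ on $F$, define the numbers

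$$\begin{aligned}
T_n(a)&=\Big\langle\sup_f\sum_j\Big\{a_j(f)+\sum_{i\le n}\Delta_j(f,Z_i)\Big\}\Big\rangle,\\
Q_n(a)&=\sum_j\mathbf E\sup_f\Big\{a_j(f)+\sqrt{2\pi}\sum_{i\le n}g_i\cdot v_j(f,Z_i)\Big\}.
\end{aligned}$$

We claim that $T_n(a)\le Q_n(a)+n\eta$ for all $a$. For $n=0$, this says that the supremum of a sum is at most the sum of the suprema. For $n\ge1$, put $a'_j=a_j+\Delta_j(\cdot,Z_n)$. Then

$$T_n(a)=\langle T_{n-1}(a')\rangle\le\mathbf E\,T_{n-1}(a')+\eta\le\mathbf E\,Q_{n-1}(a')+n\eta\le Q_n(a)+n\eta .$$

The equality is conditioning on $Z_n$. The first inequality is (4): changing $Z_n$ changes $\sum_ja_j'(f)$ by at most $D$ for every $f$, and so changes $T_{n-1}(a')$ by at most $D$. The second is the induction hypothesis. The third is Lemma 1, applied for each $j$ with $(Z_i,g_i)_{i<n}$ held fixed. This proves the claim.

Now take $a=0$. Then $T_N(0)=\langle W\rangle$, where $W=N\sup_f(\mathbf E[\hat L]-\hat{\mathbf E}_N[\hat L])$. If $D=0$, then $W=0$ and we are done. Otherwise take $\lambda=\sqrt{8\ln(1/\delta)/N}\,/D$. By Markov's inequality for $e^{\lambda W}$, with probability at least $1-\delta$,

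$$W\le\langle W\rangle+\frac{\ln(1/\delta)}\lambda\le Q_N(0)+D\sqrt{\frac{N\ln(1/\delta)}2} . \tag{5}$$

Finally, maximizing over each $f_k$ separately gives

$$Q_N(0)\le\sqrt{2\pi}\sum_{j=1}^S\gamma_j\sum_{k\le j}\frac N2G_N(F_k)=N\sqrt{\frac\pi2}\sum_{k=1}^S\Gamma_kG_N(F_k).$$

Divide (5) by $N$ and use $L\le\hat L$. ∎

Note that (4) is applied to the whole loss, and the stages are separated only in the base case. This is why the confidence term involves $D$ and not the sum of the ranges of the $h_j$.

The constant $\sqrt{\pi/2}$ cannot be lowered. Take $S=1$, $c=(0,1)$, and $X$ uniform on $[0,1]$. Let $F_1$ consist of the functions $-I[x\in A]$, where $A$ is a finite union of intervals with rational endpoints. Then $\gamma_1=1$ and $L=\hat L=I[x\notin A]$. Almost surely, sets $A$ of arbitrarily small measure pick out every subset of the sample. Hence $\sup_f(\mathbf E[L]-\hat{\mathbf E}_N[\hat L])=1$, while

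$$G_N(F_1)=\frac1N\,\mathbf E\Big[\sum_i|\xi_i|+\Big|\sum_i\xi_i\Big|\Big]=\sqrt{\frac2\pi}\Big(1+\frac1{\sqrt N}\Big).$$

Letting $N\to\infty$ forces $\kappa\ge\sqrt{\pi/2}$.

### 5.4 Kernel Classifiers

Kan and Shelton also give a bound in terms of the observed kernel values. For this extension only, we use McDiarmid's inequality [9] in the following form.

**Lemma 2.** *Let $H$ be a function of $N$ independent variables that changes by at most $D$ when any one of them is changed. Then $\mathbf EH\le H+D\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

**Theorem 2.** *For each $j$, let $K_j$ be a positive semidefinite kernel with bounded diagonal, and let $F_j$ be the ball of radius $B_j$ about the origin in its reproducing kernel Hilbert space. With $D$ as in Theorem 1, and with probability at least $1-\delta$, all $f\in F$ satisfy*

$$\mathbf E[L]\le\hat{\mathbf E}_N[\hat L]+\frac{2\pi}N\sum_{j=1}^S\Gamma_jB_j\sqrt{\sum_{i=1}^NK_j(X_{ij},X_{ij})}+D\sqrt{\frac{2\ln(2/\delta)}N} .$$

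*Proof.* With $\xi_i$ as in Definition 1, let

$$H=\sqrt{2\pi}\;\mathbf E_\xi\sup_f\sum_i\xi_i\hat L(f,Z_i).$$

The proof of (5) applies to any decomposition of the form (2). In particular, it applies to the single term $h=v=\hat L$, for which $Q_N(0)=\mathbf EH$.

Adding a constant to $\hat L$ leaves $H$ unchanged, so in bounding the differences of $H$ we may assume $0\le\hat L\le D$. Let $H^{(i)}$ be $H$ with the $i$-th term deleted. Then

$$H^{(i)}\le H\le H^{(i)}+\sqrt{2\pi}\,D\,\mathbf E\max(\xi_i,0)=H^{(i)}+D,$$

where the lower bound is Jensen's inequality. Thus Lemma 2 applies. Using it and (5), each with $\delta/2$, we get $W\le H+D\sqrt{2N\ln(2/\delta)}$ with probability at least $1-\delta$.

To bound $H$, fix the sample and split $\hat L$ into the $h_j$. For $i=1,\dots,N$ in turn, apply Lemma 1 with $\xi_i$ as the random variable, $h=-\xi_ih_j(f,Z_i)$, and $v=\xi_iv_j(f,Z_i)$, holding the other terms fixed. This and the reproducing property give

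$$H\le2\pi\sum_j\mathbf E_{\xi,g}\sup_f\sum_i\xi_i\,g_i\cdot v_j(f,Z_i)=2\pi\sum_k\Gamma_kB_k\,\mathbf E_{\xi,g}\Big\|\sum_i\xi_ig_{ik}K_k(X_{ik},\cdot)\Big\| .$$

The variables $\xi_ig_{ik}$ are uncorrelated, with mean 0 and variance 1. So the squared Hilbert space norm has mean $\sum_iK_k(X_{ik},X_{ik})$. Jensen's inequality and $L\le\hat L$ complete the proof. ∎

The balls $F_j$ contain all the kernel expansions allowed in Theorem 2 of [1]. The last term of that theorem is

$$\Big(\Lambda+\frac1{\sqrt{2\pi}}\sum_{j=1}^Sj\gamma_j\Big)\sqrt{\frac{8\ln(2(S+1)/\delta)}N} .$$

Since $D\le2\Lambda$, our Theorem 2 implies it, and shows that both the sum $\sum_jj\gamma_j$ and the factor $S+1$ can be dropped.

## 6 Conclusion

We proved the catSVM risk bound by exchanging centered losses for Gaussian scores, one example at a time. One lemma and one induction replace the usual sequence of concentration, symmetrization, and contraction theorems, with no loss in the constants.

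The argument uses only the range of the surrogate loss, so it does not give faster rates when the variance is small. On the other hand, it needs little of the pipeline structure: inequality (5) holds for any bounded surrogate that splits into bounded terms as in (2). It may therefore be useful for other staged decision rules as well.
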